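# OPTIMIZING THE GRID IN EULER APPROXIMATIONS OF FREE-TIME DIFFERENTIAL INCLUSIONS MEASURABLE IN TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider free-time optimization problems for differential inclusions with compact, possibly nonconvex values that are bounded, Lipschitzian in the state, and only measurable in time. They are discretized by the Euler scheme with $K$ equal steps, the grid being optimized together with the trajectory and the endpoint constraints being imposed up to a slowly vanishing tolerance. When both end times are free and null sets of grids are ignored, the discrete values always converge. Their limit is the value of the convexified problem for the essential upper limit of the right-hand side in time. Discarding the most favorable grids, of total measure $\eta_K\to0$, restores convergence to the usual relaxed value for all data if and only if $\liminf K\eta_K>0$. When only the final time is free, both statements fail. No sequence $\eta_K\to0$ works for all data. Yet for any $\omega_K\to\infty$ there is a switching signal, essentially discontinuous at every instant, which the scheme integrates with error at most $\omega_K/K$ for almost every final time and all large $K$. An error $O(1/K)$ forces the switchings to be locally finite.

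## 1. Introduction

This paper deals with Euler approximations of the problem $(P)$ of minimizing a continuous cost over trajectories of

$$\dot x(t)\in F(t,x(t))\quad\text{a.e. }t\in[S,T] \tag{1.1}$$

under endpoint constraints, when the time interval is not prescribed. The multifunction $F$ is compact-valued, bounded, and Lipschitzian in $x$. In $t$ it is only measurable. We write $(R)$ for the relaxed problem, in which $F$ is replaced by its convex hull.

Mordukhovich [11] discretized such problems, with $S=0$, on a uniform grid whose stepsize is a decision variable. For data continuous at almost every $t$ and for relaxation stable problems, he proved convergence of the optimal values and strong convergence of the solutions of penalized discrete problems. The regularity in time enters through the averaged modulus of continuity of Dontchev and Farkhi [7]. Discrete approximations with a variable time interval are still in use; see [3] for sweeping processes. Necessary optimality conditions for free-time problems, by contrast, have been available for measurable data since the work of Clarke, Loewen, and Vinter [5].

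On a fixed grid, measurable data are excluded for a trivial reason: the nodes form a null set, on which $F$ can be changed at will (see [10, Section 1.1]). This reason disappears when the grid moves. Changing $F$ on a null set of times then changes the discrete problem only for a null set of grids, so the essential infimum of the discrete cost over all grids is well defined. Moreover, most grids are accurate. An optimizer, however, looks for the most favorable grid, and a large discretization error may be favorable. This raises the following question.

*Which problem is solved in the limit when the grid is optimized and the data are only measurable in time?*

The answer depends on the number of free end times. In the statements below, the endpoint constraints of the discrete problems are imposed up to a tolerance that tends to zero sufficiently slowly.

**A. Two free end times.** Let $F^\sharp$ be the essential upper limit of $F$ in $t$. For every $K$, the discrete problems for $F$ and $F^\sharp$ have exactly the same essential infimum, and it converges to the relaxed value for $F^\sharp$ (Theorem 4.2). The scheme therefore converges to $\inf(R)$ for all costs and constraints if and only if $\operatorname{co}F^\sharp=\operatorname{co}F$ for almost all $t$. For single-valued $F$ this means Riemann integrability in $t$, up to a null set (Corollary 4.3).

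**B. Trimming.** Suppose that the most favorable grids, of total measure $\eta_K\to0$, are discarded. With two free end times, the values converge to $\inf(R)$ for all data if and only if $\liminf K\eta_K>0$. With one free end time, each problem admits a suitable sequence $\eta_K$, but no sequence suits all problems (Theorem 5.1). After excluding a small set of grids, the strong convergence theorem of [11] holds, in our globally Lipschitzian setting, with no continuity in time (Theorem 5.2).

**C. One free end time.** Here the criterion in A is not necessary. There is a set $E$ of times such that both $E$ and its complement have positive measure in every interval, and yet the untrimmed scheme converges to $\inf(R)$ for every system that switches between two autonomous inclusions according to $E$. The quadrature error for $E$ can be at most $\omega_K/K$ for any prescribed $\omega_K\to\infty$, but not $O(1/K)$ (Theorems 6.1 and 6.3).

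Let us indicate the closest earlier work. Essential values of the Hamiltonian occur in the transversality conditions of [5], at the end times only. Result A shows that an optimized grid reaches them at all nodes simultaneously. Its proof rests on a multilinear form of Steinhaus' argument on difference sets.

Rudin [12] and Marstrand [9] showed that equidistant sums of bounded measurable functions can diverge almost everywhere. Our counterexamples to trimming follow their idea of a small set that absorbs whole grids. De Bruijn and Post [6] characterized Riemann integrability by convergence along *all* uniformly distributed sequences; in A, only arithmetic progressions are allowed, and an arbitrary null set of them is ignored.

Randomized Euler schemes for ordinary differential equations measurable in time are analyzed by Kruse and Wu [10]. Ullrich [14] estimated the error of randomly shifted and dilated lattice rules, and Lemma 3.2(ii) is the one-dimensional case of his estimate. In those papers the grid is not optimized. To our knowledge, results A–C are new.

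Section 2 contains the formulation, and Section 3 compares discrete and relaxed trajectories on accurate grids. Sections 4, 5, and 6 prove A, B, and C, respectively. Section 7 contains concluding remarks. We write $B$ for the closed unit ball, "haus" for the Hausdorff distance, "mes" for Lebesgue measure, and $\|a\|_{\mathbf Z}$ for the distance from $a$ to the integers.

## 2. Problem Formulation and Regularization in Time

The pair $\theta=(S,T)$ ranges over a set $\Theta$, which is either

$$\Theta_1=\{0\}\times[2,3]\qquad\text{or}\qquad\Theta_2=[0,1]\times[2,3].$$

On $\Theta_1$, mes denotes length, and on $\Theta_2$ it denotes area. Arcs on $[S,T]$ are extended to $[0,3]$ by constants. The following hypotheses are in force throughout.

**(H1)** The sets $F(t,x)\subset mB\subset\mathbf R^n$ are nonempty and compact, and $\operatorname{haus}(F(t,x),F(t,y))\le l|x-y|$ for all $t\in[0,3]$ and $x,y\in\mathbf R^n$.

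**(H2)** $F(\cdot,x)$ is Lebesgue measurable for each $x$.

**(H3)** The cost $J:\Theta\times C([0,3];\mathbf R^n)\to\mathbf R$ is continuous, and $\Omega\subset\Theta\times\mathbf R^{2n}$ is nonempty and compact.

Problem $(P)$ consists in minimizing $J[\theta,x]$ subject to (1.1) and $(\theta,x(S),x(T))\in\Omega$. Problem $(R)$ has $\operatorname{co}F$ in place of $F$, and trajectories of $\operatorname{co}F$ are called *relaxed*. The infimum of an infeasible problem is $+\infty$. We say that $(P)$ is *relaxation stable* if $\inf(P)=\inf(R)$.

A Bolza integrand $f(t,x,v)$ that is bounded, measurable in $t$, and uniformly Lipschitzian in $(x,v)$ is covered by passing to the multifunction $\{(v,f(t,x,v))\mid v\in F(t,x)\}$.

We use two standard facts about (H1) and (H2).

- The relaxed trajectories with initial points in a compact set form a compact set in the uniform norm [4, Theorem 3.1.7].
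- If $\operatorname{dist}(\dot u(t),\operatorname{co}F(t,u(t)))\le\varepsilon$ a.e., then there is a relaxed trajectory with the same initial point within $3e^{3l}\varepsilon$ of $u$. This is Filippov's theorem [2, Theorem 10.4.1].

For $K\ge1$ and $\theta\in\Theta$, the *grid* $(K,\theta)$ has stepsize $h=(T-S)/K$ and nodes $t_j=S+jh$. An *Euler polygon* is an arc $z$, affine between the nodes, with

$$z(t_{j+1})\in z(t_j)+hF(t_j,z(t_j)),\qquad j=0,\dots,K-1. \tag{2.1}$$

For $0<\gamma\le1$ put

$$V_K(\theta,\gamma)=\inf\{J[\theta,z]\mid z\text{ satisfies (2.1)},\ \operatorname{dist}((\theta,z(S),z(T)),\Omega)<\gamma\}.$$

The optimal value after *trimming* by $\eta\in[0,1)$ is

$$\bar J_K(\gamma,\eta)=\inf\{c\in\mathbf R\mid\operatorname{mes}\{\theta\in\Theta\mid V_K(\theta,\gamma)<c\}>\eta\}. \tag{2.2}$$

In particular, $\bar J_K(\gamma,0)$ is the essential infimum of $V_K(\cdot,\gamma)$.

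2.1. DEFINITION. The scheme with trimming $\{\eta_K\}$ *converges to* $a\in(-\infty,\infty]$ if

$$\lim_{\gamma\downarrow0}\liminf_{K\to\infty}\bar J_K(\gamma,\eta_K)=\lim_{\gamma\downarrow0}\limsup_{K\to\infty}\bar J_K(\gamma,\eta_K)=a.$$

The scheme with $\eta_K\equiv0$ is called *untrimmed*.

Since $\bar J_K$ is nonincreasing in $\gamma$, convergence implies that $\bar J_K(\gamma_K,\eta_K)\to a$ whenever $\gamma_K\to0$ sufficiently slowly.

Let $Y$ be the set of all multifunctions $G:\mathbf R^n\rightrightarrows\mathbf R^n$ satisfying (H1) with the given $m$ and $l$. Endow $Y$ with locally uniform Hausdorff convergence. By the Arzelà–Ascoli theorem it is a compact metrizable space, and by (H2) the map $t\mapsto F_t:=F(t,\cdot)\in Y$ is measurable.

Fix $K$ and $\gamma$. Define $\Psi(\theta,G_0,\dots,G_{K-1})$ in the same way as $V_K(\theta,\gamma)$, with $G_j$ in place of $F_{t_j}$. Thus

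$$V_K(\theta,\gamma)=\Psi(\theta,F_{t_0},\dots,F_{t_{K-1}}). \tag{2.3}$$

*The function $\Psi$ is upper semicontinuous on $\Theta\times Y^K$.* Indeed, given a polygon and slightly perturbed arguments, we obtain a nearby polygon by keeping the initial point and choosing the nearest admissible velocity at each step. The strict constraint is preserved.

Preimages of null sets under $\theta\mapsto t_j$ are null, except for the constant node $t_0$ on $\Theta_1$. Hence $V_K(\cdot,\gamma)$ is measurable, and (2.2) makes sense.

2.2. DEFINITION. The *regularization of $F$ in time* is the multifunction $F^\sharp$ for which $v\in F^\sharp(t,x)$ if and only if

$$\operatorname{mes}\{s\in[0,3]\mid|s-t|<\varepsilon,\ \operatorname{dist}(v,F(s,x))<\varepsilon\}>0\quad\text{for all }\varepsilon>0.$$

Objects constructed from $F^\sharp$ instead of $F$ carry the superscript $\sharp$.

Let $\Gamma\subset[0,3]\times Y$ be the support of the image of Lebesgue measure under $s\mapsto(s,F_s)$, and let $\Gamma(t)$ be its section at $t$. The set $\Gamma$ is compact, and $F_t\in\Gamma(t)$ for a.e. $t$. Hence every $\Gamma(t)$ is nonempty. By compactness,

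$$F^\sharp(t,x)=\bigcup_{G\in\Gamma(t)}G(x). \tag{2.4}$$

It follows that $F^\sharp$ has closed graph, satisfies (H1) and (H2), and contains $F$ for a.e. $t$.

2.3. *Example.* For a measurable set $E\subset[0,3]$, let $(P_E)$ be the scalar problem with

$$\dot x=\mathbf 1_E(t),\qquad J=-\frac{x(T)-x(S)}{T-S},\qquad\Omega=\Theta\times\{0\}\times[0,3].$$

It coincides with its relaxation, and for every $\gamma$

$$\inf(P_E)\ge-\operatorname{mes}E,\qquad V_K(\theta,\gamma)=-\frac1K\,\#\{j<K\mid t_j\in E\}. \tag{2.5}$$

## 3. Finite Difference Approximations on Accurate Grids

Let $\mathcal H(t,x,p)=\max\{\langle p,v\rangle\mid v\in F(t,x)\}$. Fix $r$ such that the state components of all points within distance one of $\Omega$ have norm at most $r$.

In this section $\delta$ runs over the numbers $3/N$ with $N=3,4,\dots$ For each such $\delta$, divide $[0,3)$ into $N$ *blocks* $[a,a+\delta)$, and fix a finite $\delta$-net in the set of pairs $(x,p)$ with $|x|\le r+3m$ and $|p|=1$. A grid is called *$\delta$-accurate* if $h\le\delta^2$ and

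$$\Big|h\sum_{t_j\in I}\mathcal H(t_j,x,p)-\int_I\mathcal H(t,x,p)\,dt\Big|\le\delta^2 \tag{3.1}$$

for every block $I\subset[S,T)$ and every point $(x,p)$ of the net. Let $\beta_K(\delta)$ be the measure of the set of $\theta\in\Theta$ for which $(K,\theta)$ is not $\delta$-accurate.

The first lemma is a standard averaging argument.

3.1. LEMMA. *There is $C=C(n,m,l)$ with the following property. On a $\delta$-accurate grid, every relaxed trajectory starting in $rB$ is within $C\delta$ of an Euler polygon with the same initial point, and conversely.*

*Proof.* For a block $I=[a,b)\subset[S,T)$ put

$$A_I(x)=\int_I\operatorname{co}F(t,x)\,dt,\qquad A_I^h(x)=h\sum_{t_j\in I}F(t_j,x).$$

The two terms in (3.1) are the support functions of these sets, and both are Lipschitzian in $(x,p)$ with constant $C\delta$. Hence $\operatorname{haus}(A_I(x),\operatorname{co}A_I^h(x))\le C\delta^2$ for all $|x|\le r+3m$. By the Shapley–Folkman lemma [8, Appendix I], every point of $\operatorname{co}A_I^h(x)$ is within $2nmh$ of $A_I^h(x)$. Therefore

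$$\operatorname{haus}(A_I(x),A_I^h(x))\le C\delta^2. \tag{3.2}$$

Let $y$ be a relaxed trajectory. The increment $y(b)-y(a)$ is within $lm\delta^2$ of $A_I(y(a))$. By (3.2) we can choose $w_j\in F(t_j,y(a))$ for $t_j\in I$ so that

$$\Big|h\sum_{t_j\in I}w_j-(y(b)-y(a))\Big|\le C\delta^2.$$

The remaining nodes lie in at most two blocks, and for them we take any $w_j\in F(t_j,y(t_j))$. The points $u_k=y(S)+h\sum_{j<k}w_j$ satisfy $|u_k-y(t_k)|\le C\delta$. Consequently $\operatorname{dist}(w_j,F(t_j,u_j))\le C\delta$.

Put $z_0=y(S)$ and $z_{j+1}=z_j+hv_j$, where $v_j$ is a point of $F(t_j,z_j)$ nearest to $w_j$. Then

$$|z_{j+1}-u_{j+1}|\le(1+lh)|z_j-u_j|+C\delta h,$$

and the first assertion follows by iteration.

Conversely, let $z$ be an Euler polygon. The increment $z(b)-z(a)$ is within $C\delta^2$ of $A_I^h(z(a))$. By (3.2) there is a measurable selection $w(t)\in\operatorname{co}F(t,z(a))$ on $I$ whose integral is within $C\delta^2$ of this increment. On the rest of $[S,T]$ take any measurable selection $w(t)\in\operatorname{co}F(t,z(t))$. The arc $u(t)=z(S)+\int_S^tw$ is within $C\delta$ of $z$ and satisfies $\operatorname{dist}(\dot u,\operatorname{co}F(t,u))\le C\delta$. Filippov's theorem completes the proof. $\square$

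For a bounded measurable function $g$ vanishing outside $[0,3]$, put

$$Z_Kg(\theta)=h\sum_{j\in\mathbf Z}g(S+jh)-\int g.$$

3.2. LEMMA. (i) *$Z_Kg\to0$ in $L^1(\Theta_1)$.* (ii) *$K\int_{\Theta_2}|Z_Kg|^2\,d\theta\to0$.*

*Consequently, for each $\delta$ one has $\beta_K(\delta)\to0$ on $\Theta_1$ and $K\beta_K(\delta)\to0$ on $\Theta_2$.*

*Proof.* (i) The term with $j=0$ is $O(1/K)$. For the other terms, the substitution $t=jT/K$ gives

$$\int_2^3h\sum_{j\ge1}|g(jh)|\,dT\le3\int|g(t)|\sum_{Kt/3\le j\le Kt/2}\frac1j\;dt\le5\|g\|_{L^1}.$$

The assertion is clear for continuous $g$, and it follows in general by density.

(ii) We follow [14]. Let $\hat g(\xi)=\int g(t)e^{-2\pi i\xi t}dt$. For fixed $h$, the function $S\mapsto h\sum_jg(S+jh)$ has period $h$ and Fourier coefficients $\hat g(k/h)$. We have $dT=K\,dh$ and $1/K\le h\le3/K$. Parseval's identity and the substitution $\xi=k/h$ yield

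$$\begin{aligned}\int_{\Theta_2}|Z_Kg|^2d\theta&\le4K\sum_{k\ne0}\int_{1/K}^{3/K}|\hat g(k/h)|^2dh\\&\le4K\int_{|\xi|\ge K/3}\frac{|\hat g(\xi)|^2}{\xi^2}\sum_{1\le k\le3|\xi|/K}k\;d\xi\le\frac{36}K\int_{|\xi|\ge K/3}|\hat g|^2.\end{aligned}$$

The last integral tends to zero.

Finally, the left side of (3.1) equals $|Z_Kg|$ for $g=\mathbf 1_I\mathcal H(\cdot,x,p)$. There are finitely many such functions for each $\delta$, so Chebyshev's inequality proves the last assertion. $\square$

3.3. PROPOSITION. (i) *For every real $c>\inf(R)$ and every $\gamma$, there are $\delta$ and a nonempty relatively open set $O\subset\Theta$ such that $V_K(\theta,\gamma)<c$ for all $\delta$-accurate grids with $\theta\in O$.*

(ii) *For every real $c<\inf(R)$, there are $\delta_0,\gamma_0>0$ such that $V_K(\theta,\gamma)\ge c$ whenever $\gamma\le\gamma_0$ and the grid is $\delta$-accurate for some $\delta\le\delta_0$.*

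(iii) *If $\eta_K\to0$, then $\limsup_K\bar J_K(\gamma,\eta_K)\le\inf(R)$ for all $\gamma$. If, in addition, for each $\delta$ one has $\beta_K(\delta)\le\eta_K$ for all large $K$, then the scheme converges to $\inf(R)$.*

*Proof.* (i) Take a feasible pair $(\bar\theta,\bar x)$ of $(R)$ with cost less than $c$. Continue $\bar x$ from $[\bar S,\bar T]$ to a relaxed trajectory on $[0,3]$. Restrict this trajectory to intervals $[S,T]$ with $\theta$ near $\bar\theta$, and apply Lemma 3.1 with a small $\delta$. The resulting polygons have cost less than $c$ and violate the constraint by less than $\gamma$.

(ii) Otherwise there are polygons on $\delta_i$-accurate grids, with $\delta_i\to0$, whose costs are less than $c$ and whose constraint violations tend to zero. By Lemma 3.1 they approach relaxed trajectories. Continue these trajectories to $[0,3]$ and use compactness. A subsequence of the polygons then converges to a feasible pair of $(R)$ with cost at most $c$, which is impossible.

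(iii) In the setting of (i), the set $\{V_K(\cdot,\gamma)<c\}$ has measure at least $\operatorname{mes}O-\beta_K(\delta)$. This exceeds $\eta_K$ for large $K$. In the setting of (ii), the same set has measure at most $\beta_K(\delta)$ for any $\delta\le\delta_0$. Both assertions now follow from (2.2). $\square$

## 4. Two Free End Times

For a measurable set $E\subset\mathbf R$, let $E^*$ be its *essential closure*, the set of points all of whose neighborhoods meet $E$ in positive measure. The set $E^*$ can be much larger than $E$. The next lemma says that two-parameter families of progressions cannot tell the two sets apart.

4.1. LEMMA. *Let $E_0,\dots,E_{K-1}\subset\mathbf R$ be measurable, and let $O\subset\mathbf R^2$ be open. If the set*

$$\{(S,h)\in O\mid S+jh\in E_j^*\ \text{ for }j=0,\dots,K-1\}$$

*has positive measure, then so does the corresponding set with $E_j$ in place of $E_j^*$.*

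*Proof.* For a continuous function $\chi\ge0$ with compact support in $O$, put

$$\Lambda(A_0,\dots,A_{K-1})=\iint\chi(S,h)\prod_j\mathbf 1_{A_j}(S+jh)\,dS\,dh.$$

Choose $\chi$ so that $\Lambda(E_0^*,\dots,E_{K-1}^*)>0$. We show that if $\Lambda(A_0,\dots,A_{K-1})>0$ and $A_i=E_i^*$, then $\Lambda$ remains positive when $A_i$ is replaced by $E_i$. Applying this successively for $i=0,\dots,K-1$ proves the lemma.

In the variables $t=S+ih$ and $h$ we have $\Lambda=\int_{A_i}\Phi(t)\,dt$, where

$$\Phi(t)=\int\chi(t-ih,h)\prod_{j\ne i}\mathbf 1_{A_j}(t+(j-i)h)\,dh.$$

Since $j-i\ne0$, a change of $t$ translates the $j$-th factor as a function of $h$. Translation is continuous in $L^1_{\rm loc}$ and all factors are bounded, so $\Phi$ is continuous.

As $\Lambda>0$, the function $\Phi$ is positive at some point of $E_i^*$, and hence on a neighborhood of that point. This neighborhood meets $E_i$ in positive measure. Therefore $\int_{E_i}\Phi>0$. $\square$

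4.2. THEOREM. *Assume* (H1)–(H3), *and let $\Theta=\Theta_2$. Then*

$$\bar J_K(\gamma,0)=\bar J_K^\sharp(\gamma,0)\quad\text{for all }K\text{ and }\gamma, \tag{4.1}$$

*and the untrimmed scheme converges to $\inf(R^\sharp)$.*

*Proof.* For a.e. $\theta$ we have $F_{t_j}\in\Gamma(t_j)$ at all nodes. By (2.4), $V_K^\sharp\le V_K$ almost everywhere. This proves the inequality $\ge$ in (4.1).

For the opposite inequality, suppose that $V_K^\sharp(\theta,\gamma)<c$ on a set of positive measure, which we may assume to lie in the interior of $\Theta_2$. Take $\theta$ in this set and an admissible polygon for $F^\sharp$ with cost less than $c$. The polygon uses one velocity at each node. By (2.4), there are therefore $G_j\in\Gamma(t_j)$ with $\Psi(\theta,G_0,\dots,G_{K-1})<c$.

Since $\Psi$ is upper semicontinuous, this point lies in an open box

$$O\times U_0\times\dots\times U_{K-1}\subset\{\Psi<c\} \tag{4.2}$$

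whose factors belong to fixed countable bases of $\operatorname{int}\Theta_2$ and $Y$. Put $E_j=\{t\in[0,3]\mid F_t\in U_j\}$. The inclusion $G_j\in\Gamma(t_j)\cap U_j$ implies $t_j\in E_j^*$.

There are only countably many boxes. Hence, for one of them, the set of $\theta\in O$ with $t_j\in E_j^*$ for all $j<K$ has positive measure. The coordinates $(S,T)$ and $(S,h)$ are related by an invertible linear map, so Lemma 4.1 applies. It gives a set of $\theta\in O$ of positive measure with $F_{t_j}\in U_j$ for all $j<K$. On this set $V_K(\theta,\gamma)<c$ by (2.3) and (4.2). This proves (4.1).

Proposition 3.3(iii), applied to $F^\sharp$, gives $\limsup_K\bar J_K^\sharp(\gamma,0)\le\inf(R^\sharp)$ for all $\gamma$.

To obtain the lower bound, suppose that $\lim_{\gamma\downarrow0}\liminf_K\bar J_K^\sharp(\gamma,0)<c$. Then there are Euler polygons for $F^\sharp$ with costs less than $c$ whose stepsizes and constraint violations tend to zero. Along a subsequence, the end times converge, the polygons converge uniformly, and their derivatives converge weakly. The multifunction $\operatorname{co}F^\sharp$ is upper semicontinuous in $(t,x)$ and has compact convex values. By the convergence theorem [1, Theorem 1.4.1], the limit is a trajectory of $\operatorname{co}F^\sharp$. It is feasible, so $\inf(R^\sharp)\le c$. $\square$

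4.3. COROLLARY. *Let $F$ satisfy* (H1) *and* (H2), *and let $\Theta=\Theta_2$. The untrimmed scheme converges to $\inf(R)$ for all $J$ and $\Omega$ satisfying* (H3) *if and only if*

$$\operatorname{co}F^\sharp(t,\cdot)=\operatorname{co}F(t,\cdot)\quad\text{for a.e. }t. \tag{4.3}$$

*For single-valued $F$, this holds if and only if each function $F(\cdot,x)$ coincides almost everywhere with a Riemann integrable function.*

*Proof.* Sufficiency follows from Theorem 4.2.

Suppose that (4.3) fails. We have $\mathcal H^\sharp\ge\mathcal H$ for a.e. $t$, and both functions are continuous in $(x,p)$. Hence there are $x_*$, a unit vector $p$, a number $\varepsilon>0$, and a set $A$ of positive measure such that

$$\mathcal H^\sharp(t,x_*,p)>\mathcal H(t,x_*,p)+\varepsilon\quad\text{for }t\in A.$$

Take $t_*\in A^*$ and a measurable selection $w(t)\in F^\sharp(t,x_*)$ with $\langle p,w(t)\rangle=\mathcal H^\sharp(t,x_*,p)$. The projection of $w(t)$ onto $\operatorname{co}F^\sharp(t,y)$ is a bounded Carathéodory function of $(t,y)$. Let $y(\cdot)$ solve the corresponding differential equation on $[0,3]$ with $y(t_*)=x_*$.

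Then $|\dot y(t)-w(t)|\le lm|t-t_*|$. Consequently $\langle p,\dot y(t)\rangle>\mathcal H(t,y(t),p)$ for a.e. $t\in A$ close to $t_*$. Thus $y$ is a trajectory of $\operatorname{co}F^\sharp$ but not of $\operatorname{co}F$. Put

$$J[\theta,x]=\|x-y\|_C,\qquad\Omega=\{((0,3),y(0),y(3))\}.$$

Then $\inf(R^\sharp)=0$, while $\inf(R)>0$ by compactness. Theorem 4.2 proves necessity.

For single-valued $F$, condition (4.3) says that $F^\sharp(t,\cdot)$ is single-valued for a.e. $t$. By (H1) it suffices to check this for a countable dense set of $x$. Fix $x$. If $F^\sharp(t,x)$ is a singleton for a.e. $t$, then the coordinatewise essential upper limit of $F(\cdot,x)$ equals $F(\cdot,x)$ almost everywhere and is continuous almost everywhere. It is therefore Riemann integrable. Conversely, if $F(\cdot,x)$ agrees almost everywhere with a function that is continuous at $t$, then $F^\sharp(t,x)$ is a singleton. $\square$

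4.4. *Remark.* Condition (4.3) is one-sided, and it is strictly weaker than continuity for a.e. $t$. Let $C\subset[0,3]$ be a nowhere dense compact set of positive measure. The multifunction $\{0,\mathbf 1_C(t)\}$ has closed graph, so it satisfies (4.3). The multifunction $\{\mathbf 1_C(t)\}$ does not satisfy (4.3).

## 5. Trimmed Optimization of the Grid

By Lemma 3.2, the grids responsible for the wrong limit in Theorem 4.2 form a small set. We now determine how much has to be discarded.

5.1. THEOREM. *Consider sequences $\eta_K\in[0,1)$ with $\eta_K\to0$.*

(i) *Let $\Theta=\Theta_2$. The scheme with trimming $\{\eta_K\}$ converges to $\inf(R)$ for all data satisfying* (H1)–(H3) *if and only if $\liminf K\eta_K>0$.*

(ii) *Let $\Theta=\Theta_1$. For any data satisfying* (H1)–(H3), *there is a sequence $\{\eta_K\}$ for which the scheme converges to $\inf(R)$. However, for any sequence $\{\eta_K\}$ there is a set $E$ such that $\inf(P_E)\ge-1/2$ while the scheme for $(P_E)$ converges to $-1$.*

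*Proof.* If $\Theta=\Theta_2$ and $\liminf K\eta_K>0$, convergence follows from Lemma 3.2 and Proposition 3.3(iii). If $\Theta=\Theta_1$, the same results apply to

$$\eta_K=\max_{3\le N\le N(K)}\beta_K(3/N)\qquad\text{for large }K,$$

where $N(K)\to\infty$ so slowly that $\eta_K\to0$.

It remains to construct the counterexamples. Put $\varepsilon_i=2^{-i-4}$ for $i\ge1$.

Let $\Theta=\Theta_2$ and $\liminf K\eta_K=0$. Choose $K_i\uparrow\infty$ with $K_i\eta_{K_i}<\varepsilon_i^2/2$, and set

$$E=\bigcup_i\{t\in[0,3]\mid\|K_it\|_{\mathbf Z}<\varepsilon_i\}.$$

Then $\operatorname{mes}E\le6\sum_i\varepsilon_i<1/2$. Consider the grids $(K_i,\theta)$ with

$$\|K_iS\|_{\mathbf Z}<\varepsilon_i/2,\qquad|T-S-2|<\varepsilon_i/(2K_i). \tag{5.1}$$

They form a subset of $\Theta_2$ of measure at least $\varepsilon_i^2/(2K_i)>\eta_{K_i}$. Since $K_it_j=K_iS+j(T-S)$, all their nodes lie in $E$. By (2.5), $\bar J_{K_i}(\gamma,\eta_{K_i})=-1$, while $\inf(P_E)\ge-1/2$. This proves (i).

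Let $\Theta=\Theta_1$. Choose $K_i\uparrow\infty$ so that $\eta_K<\varepsilon_i/2$ for all $K\ge K_i$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large numbers $\tau$ with

$$\|\tau\log j\|_{\mathbf Z}<\varepsilon_i/4\quad\text{for }1\le j\le K_{i+1}.$$

Put

$$E_i=\{t\in(0,3]\mid\|\tau\log t\|_{\mathbf Z}<\varepsilon_i\},\qquad D_i=\{T\in[2,3]\mid\|\tau\log T\|_{\mathbf Z}<\varepsilon_i/2\}.$$

As $\tau\to\infty$, the measures of these sets tend to $6\varepsilon_i$ and $\varepsilon_i$, respectively. Fix $\tau=\tau_i$ with $\operatorname{mes}E_i<7\varepsilon_i$ and $\operatorname{mes}D_i>\varepsilon_i/2$.

If $K_i\le K<K_{i+1}$ and $T\in D_i$, then $jT/K\in E_i$ for $1\le j\le K$. The set $E=\{0\}\cup\bigcup_iE_i$ has measure less than $1/2$. By (2.5), $\bar J_K(\gamma,\eta_K)=-1$ for all $K\ge K_1$. $\square$

The next result is the counterpart of [11, Theorem 3.2] for measurable data. Let $(\bar\theta,\bar x)$ solve $(P)$, and continue $\bar x$ from $[\bar S,\bar T]$ to a trajectory $y$ of $F$ on $[0,3]$. Following [11], we use the penalty

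$$\Pi[\theta,z]=|\theta-\bar\theta|^2+|z(S)-\bar x(\bar S)|^2+\int_S^T|\dot z-\dot y|^2dt.$$

5.2. THEOREM. *Assume* (H1)–(H3), *and let $(\bar\theta,\bar x)$ solve a relaxation stable problem $(P)$. There are sets $X_K\subset\Theta$ and numbers $\gamma_K\to0$ with the following properties.*

(i) *$\operatorname{mes}X_K\to0$, and $K\operatorname{mes}X_K\to0$ if $\Theta=\Theta_2$.*

(ii) *For large $K$, let $(\theta_K,z_K)$ minimize $J+\Pi$, to within $1/K$, over the Euler polygons with $\theta\notin X_K$ that violate the endpoint constraint by less than $\gamma_K$. Then $\Pi[\theta_K,z_K]\to0$.*

*Proof.* Let $X_K$ consist of those $\theta$ for which $(K,\theta)$ is not $\delta_K$-accurate. By Lemma 3.2, property (i) holds if $\delta_K\to0$ slowly enough.

Choose a representative $v$ of $\dot y$ with $v(t)\in F(t,y(t))$ for all $t$. Put $v^h(t)=v(t_j)$ on $[t_j,t_{j+1})$, and let $e_K(\theta)=\int_S^T|v^h-v|\,dt$. For any continuous $u$ on $[0,3]$, we have, uniformly in $\theta$,

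$$e_K(\theta)\le2\|v-u\|_{L^1}+\big|Z_K(|v-u|)(\theta)\big|+o(1).$$

By Lemma 3.2, $e_K\to0$ in measure. Hence there are $\theta_K'\notin X_K$ with $\theta_K'\to\bar\theta$ and $e_K(\theta_K')\to0$.

On the grid $(K,\theta_K')$, start at $y(S)$ and choose at each step a velocity $v_j\in F(t_j,z_j)$ nearest to $v(t_j)$. Then $|v_j-v(t_j)|\le l|z_j-y(t_j)|$. Gronwall's inequality gives

$$\max_j|z_j-y(t_j)|\le e^{3l}e_K(\theta_K').$$

The velocities are bounded, so along these polygons $\Pi\to0$ and $J\to\inf(P)$. Their constraint violations tend to zero. Choose $\gamma_K\to0$ larger than these violations.

The pairs in (ii) then satisfy $\limsup(J+\Pi)\le\inf(P)$. They also satisfy $\liminf J\ge\inf(R)=\inf(P)$ by Proposition 3.3(ii). Thus $\Pi\to0$. $\square$

## 6. One Free End Time

From now on $\Theta=\Theta_1$, so that $h=T/K$ and $t_j=jh$. For a measurable set $E\subset[0,3]$ put

$$d_K(E)=\operatorname*{ess\,sup}_{T\in[2,3]}\ \max_{\nu\le K}\Big|h\,\#\{j<\nu\mid t_j\in E\}-\operatorname{mes}(E\cap[0,t_\nu])\Big|.$$

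This is the worst error of the Euler scheme for $\dot x=\mathbf 1_E(t)$, null sets of grids being ignored.

6.1. THEOREM. *For every sequence $\omega_K\to\infty$ there is a Borel set $E\subset(0,3)$ such that both $E$ and its complement have positive measure in every subinterval of $(0,3)$, and*

$$d_K(E)\le\omega_K/K\quad\text{for all large }K.$$

We build $E$ from a dense sequence of tiny intervals. Without further precautions, a Baire category argument would place all nonzero nodes of some grid in these intervals. To prevent this, each later point deletes certain rational multiples of itself from the earlier intervals, *provided that it has not been deleted itself*. This is a variant of the greedy construction of independent sets in a graph.

*Proof. Step 1: the construction.* Choose integers $4\le N_1<N_2<\cdots$ such that

$$N_{k+1}\ge N_k^{3k},\qquad\omega_K\ge2^{k+5}\ \text{ for all }K>N_k.$$

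Let $Q_i=\{a/b\mid a,b\in\{1,\dots,N_i\}\}$. Enumerate the open subintervals of $(0,3)$ with rational ends. Inside the $i$-th one choose a nondegenerate closed interval $I_i$ with

$$\frac{\max I_i}{\min I_i}<1+N_i^{-2},\qquad|I_i|\le N_i^{-3}|I_{i-1}|.$$

Here $|I_i|$ denotes length, and $|I_0|:=1$. A quotient of two elements of $Q_i$ that exceeds one is at least $1+N_i^{-2}$. Therefore

$$\#(I_i\cap Q_ix)\le1\quad\text{for every }x>0. \tag{6.1}$$

For $M\ge1$ define, by downward recursion on $i=M,\dots,1$,

$$A_i^M=I_i\setminus\bigcup_{i<i'\le M}Q_iA_{i'}^M.$$

For $0\le k<M$ put $D_k^M=\bigcup_{k<i\le M}A_i^M$, and let $E^M=D_0^M$. These sets have the following separation property:

$$x,x'\in D_k^M\ \text{ and }\ x/x'\in Q_{k+1}\quad\Longrightarrow\quad x=x'. \tag{6.2}$$

Indeed, $Q_{k+1}$ is closed under inversion, so we may assume that $x\in A_i^M$ and $x'\in A_{i'}^M$ with $k<i\le i'$. Then $x\in Q_ix'$. The case $i<i'$ contradicts the definition of $A_i^M$, and in the case $i=i'$ we apply (6.1).

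*Step 2: chains.* A *$k$-chain* from $x>0$ is a sequence $x=x_0,x_1,\dots,x_s$, with $s\ge0$, such that

$$x_a\in I_{i_a}\cap Q_{i_a}x_{a-1}\quad(1\le a\le s)$$

for some indices $k\ge i_1>\dots>i_s\ge1$. Let $\Sigma_k(x)$ be the set of last points of such chains. By (6.1), a chain is determined by its set of indices. Hence, for $k\ge1$,

$$\#\Sigma_k(x)\le2^k,\qquad\Sigma_k(x)\subset\{(a/b)x\mid a,b\in\{1,\dots,N_k^k\}\}, \tag{6.3}$$

while $\Sigma_0(x)=\{x\}$.

A boundary point of $A_i^k$ is either an endpoint of $I_i$ or a point of $I_i\cap Q_ix'$, where $x'$ is a boundary point of some $A_{i'}^k$ with $i'>i$. By downward induction, each boundary point of $E^k$ lies in $\Sigma_{i-1}(x)$ for an endpoint $x$ of some $I_i$ with $i\le k$. Thus $E^k$ has fewer than $2^{k+1}$ boundary points. In particular, it is a union of at most $2^{k+1}$ disjoint intervals, possibly degenerate.

Let $M>k\ge i$ and $x\in A_i^M\triangle A_i^k$. Then $x\in I_i\cap Q_ix'$, where either $x'\in D_k^M$ or $x'\in A_{i'}^M\triangle A_{i'}^k$ for some $i<i'\le k$. Downward induction gives

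$$E^M\triangle E^k\subset\bigcup_{x\in D_k^M}\Sigma_k(x). \tag{6.4}$$

*Step 3: later stages have little effect on coarse grids.* Suppose that the set $\{h,2h,\dots,N_kh\}$ meets both $\Sigma_k(x)$ and $\Sigma_k(x')$, where $x,x'\in D_k^M$. By (6.3), $x/x'$ is a quotient of two integers not exceeding $N_k^{2k+1}\le N_{k+1}$. By (6.2), $x=x'$. Together with (6.3) and (6.4), this yields

$$\#\{1\le j\le N_k\mid jh\in E^M\triangle E^k\}\le2^k\quad\text{for all }h>0\text{ and }M>k. \tag{6.5}$$

There are at most $N_k^{2k}$ ratios in (6.3), each at most $N_k^k$. Hence (6.4) also gives

$$\operatorname{mes}(E^M\triangle E^k)\le N_k^{3k}\sum_{i>k}|I_i|\le|I_k|\sum_{i>k}N_i^{-2}\le\frac{|I_k|}{2N_k}. \tag{6.6}$$

*Step 4: the limit.* Put $E=\liminf_ME^M$. By (6.6) and the Borel–Cantelli lemma, $\mathbf 1_{E^M}\to\mathbf 1_E$ almost everywhere. Therefore (6.6) holds with $E$ in place of $E^M$, and so does (6.5) for a.e. $h$.

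Since $I_k\subset E^k$, we obtain $\operatorname{mes}(E\cap I_k)>0$ for all $k$. Thus $E$ has positive measure in every subinterval of $(0,3)$. By (6.2) with $k=0$, the sets $E$ and $2E$ are disjoint. The set $2E$ has positive measure in every subinterval of $(0,3)$, and hence so does the complement of $E$.

Finally, let $k\ge2$, $N_{k-1}<K\le N_k$, and $\nu\le K$. The number of nodes in an interval contained in $[0,t_\nu)$ differs from its length divided by $h$ by at most one. By Step 2,

$$\Big|\#\{j<\nu\mid t_j\in E^k\}-h^{-1}\operatorname{mes}(E^k\cap[0,t_\nu])\Big|\le2^{k+1}.$$

For a.e. $T$, replacing $E^k$ by $E$ changes the first term by at most $2^k$, according to (6.5). It changes the second by at most one, according to (6.6) and the bound $1/h\le N_k$. Since $h\le3/K$, we conclude that

$$d_K(E)\le\frac{3\cdot2^{k+2}}K\le\frac{\omega_K}K.\qquad\square$$

6.2. COROLLARY. *Let $E$ be given by Theorem 6.1 with $\omega_K=o(K)$. Let $G_0$ and $G_1$ be autonomous multifunctions satisfying* (H1), *and put $F(t,\cdot)=G_1$ for $t\in E$ and $F(t,\cdot)=G_0$ otherwise. For any $J$ and $\Omega$ satisfying* (H3):

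(i) *if $\Theta=\Theta_1$, the untrimmed scheme converges to $\inf(R)$;*

(ii) *if $\Theta=\Theta_2$, it converges to the value of the problem for $\dot x\in\operatorname{co}(G_0(x)\cup G_1(x))$.*

*Proof.* The function $\mathcal H(\cdot,x,p)$ is an affine function of $\mathbf 1_E$ with bounded coefficients. On $\Theta_1$, the left side of (3.1) is therefore at most $C(d_K(E)+1/K)$ for a.e. $T$. Hence, for each $\delta$, we have $\beta_K(\delta)=0$ for all large $K$, and (i) follows from Proposition 3.3(iii). Assertion (ii) follows from Theorem 4.2, because $F^\sharp=G_0\cup G_1$ at all times. $\square$

Thus, for such systems, allowing the initial time to move turns a prescribed switching signal into a free control. We finish by showing that the rate in Theorem 6.1 cannot be improved.

6.3. THEOREM. *If $E\subset[0,3]$ is measurable and $d_K(E)=O(1/K)$, then in each compact subinterval of $(0,3)$ the set $E$ coincides, up to a null set, with a finite union of intervals.*

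*Proof.* Fix a real function $\psi\in C_c^\infty(0,3)$ and a number $b\in(2,3)$ to the right of its support. For every $h<3-b$ there is an integer $K$ with $b\le Kh\le3$. By the hypothesis, for a.e. such $h$ the function

$$t\mapsto\#\{j\ge1\mid jh\in E\cap[0,t]\}-h^{-1}\operatorname{mes}(E\cap[0,t])$$

is bounded on $[0,b]$ by a constant independent of $h$. Integration by parts gives

$$\Big|\sum_{j\ge1}a(jh)\mathbf 1_E(jh)-\frac1h\int a\mathbf 1_E\Big|\le C\int|a'|\quad\text{for all }a\in C_c^1(0,b). \tag{6.7}$$

Put $w=\psi\mathbf 1_E$. Take a real function $\chi\in C_c^\infty(0.9,1.3)$ equal to one on $[1,1.2]$. For large $L$ define

$$U_L(h)=\sum_{j\ge1}\chi(j/L)w(jh)-\int_0^\infty\chi(u/L)w(uh)\,du.$$

This function vanishes outside an interval $[c_1/L,c_2/L]$, where $c_1,c_2>0$ depend only on $\psi$. By (6.7) with $a(t)=\chi(t/(Lh))\psi(t)$, it is essentially bounded, uniformly in $L$. Hence $\int|U_L(h)|^2\,dh/h\le C$.

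Let $W(s)=w(e^s)$ and $\widetilde W(\tau)=\int W(s)e^{-i\tau s}ds$. Plancherel's theorem in the variable $\log h$ gives

$$\int|m_L(\tau)|^2|\widetilde W(\tau)|^2d\tau\le C,\qquad m_L(\tau)=\sum_{j\ge1}\chi(j/L)j^{i\tau}-\int\chi(u/L)u^{i\tau}du. \tag{6.8}$$

Let $\tau=2\pi L\lambda$ with $\lambda\in[1,1.2]$. By Poisson's summation formula,

$$m_L(\tau)=L^{1+i\tau}\sum_{k\ne0}\int\chi(v)e^{2\pi iL(\lambda\log v-kv)}dv.$$

For $k\ne0,1$ we have $|\lambda/v-k|\ge|k|/4$ on the support of $\chi$. Two integrations by parts bound the corresponding integral by $C(Lk)^{-2}$.

For $k=1$ the phase has a single nondegenerate critical point $v=\lambda$, where $\chi=1$. By the method of stationary phase [13, Chapter VIII], this integral has modulus $(\lambda/L)^{1/2}+O(L^{-3/2})$, uniformly in $\lambda$.

Consequently $|m_L(\tau)|\ge\sqrt L/2$ for large $L$, and (6.8) yields

$$\int_{2\pi L}^{2.4\pi L}|\widetilde W|^2d\tau\le C/L.$$

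Sum this estimate over a geometric sequence of values of $L$. Since $W$ is real and square integrable, we obtain $\int_{|\tau|>L}|\widetilde W|^2\le C/L$ for all $L>0$. Hence

$$\int|W(s+\varepsilon)-W(s)|^2ds\le C\int\min(\varepsilon^2\tau^2,1)\,|\widetilde W(\tau)|^2d\tau\le C|\varepsilon|.$$

Choose $\psi$ equal to one near a given compact subinterval of $(0,3)$. Near the corresponding interval of values of $s$, the function $W$ takes only the values $0$ and $1$. There the last estimate bounds its differences in $L^1$ by $C|\varepsilon|$. So $W$ agrees there almost everywhere with a function of bounded variation with values in $\{0,1\}$, which has finitely many jumps. $\square$

## 7. Concluding Remarks

7.1. *Remark.* The threshold in Theorem 5.1(i) can be implemented without knowing the inaccurate grids. Draw $M_K$ independent points uniformly from $\Theta_2$, solve the discrete problem on each of the corresponding grids, and keep the least value.

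Suppose that $M_K\to\infty$ and $M_K=O(K)$. For each $\delta$, all sampled grids are $\delta$-accurate with probability at least $1-M_K\beta_K(\delta)\to1$. Each nonempty open subset of $\Theta_2$ contains a sampled point with probability tending to one. By Proposition 3.3(i) and (ii), the least value converges in probability to $\inf(R)$ when $\gamma_K\to0$ slowly enough. This procedure uses only point values of $F$ and requires only (H1)–(H3).

If $\limsup M_K/K=\infty$, it fails for some $(P_E)$. Indeed, in the first construction in the proof of Theorem 5.1, choose $K_i$ with $M_{K_i}\varepsilon_i^2/K_i\to\infty$. The set (5.1) is then sampled with probability tending to one.

7.2. *Remark.* The proof of Lemma 4.1 uses only that the multipliers $0,1,\dots,K-1$ are distinct. The lemma therefore holds for the nodes $S+\lambda_jh$ with any distinct real numbers $\lambda_j$, including the distinct stage times of a Runge–Kutta method. The second parameter, on the other hand, is indispensable. The set in Theorem 6.1 has essential closure $[0,3]$, yet it never contains both $h$ and $2h$.

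7.3. *Remark.* For one free end time, Theorem 5.1(ii) with $\eta_K\equiv0$ and Corollary 6.2 show that the untrimmed scheme fails for some measurable data and succeeds for other data that violate (4.3). We have not found an intrinsic description of the multifunctions for which it succeeds. The constructions above suggest that such a description must involve the action of the positive rationals on the time axis by multiplication.
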